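# Convex Semialgebraic Concrete Domains: Additivity, and a Dichotomy for $\mathcal{EL}$ with Constants and Offsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A concrete domain can be added to the description logic $\mathcal{EL}_\bot$ without losing tractability only if it is convex. The two standard numerical examples are linear equations, and offsets with strict lower bounds. They cannot be combined, which raises the question of what else is possible. We prove that every semialgebraic predicate of a convex concrete domain over the reals is *additive*: it is the solution set of an equation $\psi_1(x_1)+\dots+\psi_k(x_k)=0$ for suitable, possibly discontinuous, unary functions $\psi_i$. This needs no assumption on the other predicates. It also holds for o-minimal predicates over the reals, and for semilinear and Presburger predicates. For domains that contain all constants $x=c$ and all offsets $x+c=y$, we obtain a complete classification. With semilinear predicates over the rationals, or semialgebraic predicates over the real or real algebraic numbers, there are exactly five maximal convex domains of this kind. Consequently, adding finitely many semilinear predicates to the rational constants and offsets yields a logic (without role paths) in which subsumption is either in P or ExpTime-complete.

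## 1 Introduction

Description logics (DLs) of the $\mathcal{EL}$ family are used for large ontologies because subsumption can be decided in polynomial time [2, 3]. Many of these ontologies also need to talk about numbers, and concrete domains (CDs) provide predicates for this purpose. For example, a clinical ontology might contain the axioms

$$\mathsf{Patient}\sqsubseteq[\mathsf{intake}-\mathsf{output}=\mathsf{balance}],\qquad \mathsf{Patient}\sqcap[\mathsf{balance}>1000]\sqsubseteq\mathsf{AtRisk}.$$

Baader, Brandt and Lutz [2] showed that reasoning stays tractable if the CD is *p-admissible*, which means that it is convex and that its implications can be decided in polynomial time. Without convexity, reasoning is ExpTime-hard. Their numerical example is $\mathcal D_{\mathbb Q,\mathit{diff}}$, with the predicates $x=q$, $x>q$ and $x+q=y$. Baader and Rydval [4] characterized convexity in terms of direct products and found another example, the domain $\mathcal D_{\mathbb Q,\mathit{lin}}$ of linear equations.

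Alrabbaa et al. [1] developed reasoning and proof generation for these two CDs. They also observed that the union of the two is not convex. Their own medical example calls for both, and for a comparison of two features that neither provides. This leaves a basic question open. Are there richer tractable numerical CDs that have been overlooked, perhaps with restricted comparisons, tolerances, or nonlinear laws? The characterization in [4] does not say which arithmetical predicates satisfy it.

We give two answers. The first concerns a single predicate and assumes nothing about the rest of the signature. If a semialgebraic predicate over the reals belongs to a convex CD, then it is a linear equation after a change of each variable separately (Theorem 1). The same holds for o-minimal predicates over the reals, and for semilinear and Presburger predicates.

The second answer is a classification of the CDs that contain constants and offsets, the common part of $\mathcal D_{\mathbb Q,\mathit{diff}}$ and $\mathcal D_{\mathbb Q,\mathit{lin}}$. For semilinear predicates over $\mathbb Q$, and for semialgebraic predicates over the real or real algebraic numbers, there are exactly five maximal convex CDs of this kind (Theorem 2). In particular, among semilinear CDs, $\mathcal D_{\mathbb Q,\mathit{lin}}$ is maximal, and $\mathcal D_{\mathbb Q,\mathit{diff}}$ has a unique maximal convex extension, obtained by adding the unit conversions $y=ax+b$ with $a>0$. A complexity dichotomy follows (Theorem 3).

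The closest classification we know of is due to Magka, Kazakov and Horrocks [14]. They consider comparisons of a single feature with a constant, and distinguish the two sides of an axiom. We make no such distinction, but allow predicates of any arity and degree. Kriegel [13] obtains convex CDs from hierarchies of values. Bodirsky, Jonsson and von Oertzen [6] and Jonsson and Thapper [12] study the complexity of constraint satisfaction for expansions of linear programming and of addition. That is a different boundary, since linear inequalities are easy to solve but make $\mathcal{EL}_\bot$ intractable.

Our proof of Theorem 1 draws on several existing ideas. It starts from the product characterization in [4]. That products turn a failure of the *term condition* of universal algebra into combinatorial complexity goes back to Baldwin and McKenzie [5]. Detecting additive structure through ratios of partial derivatives is classical in web geometry, and local group structure in o-minimal relations has been derived from counting hypotheses in [9]. Additive representations are studied in measurement theory [15] and, as abelian embeddings, in constraint satisfaction [7]. Our contribution is to derive such a representation from convexity alone, and for the whole relation, including its boundary and its singular parts.

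All proofs are given in the appendix.

## 2 Description Logics with Concrete Domains

We use the setting of [1]. In particular, there are no role paths, so a constraint refers to the features of a single object.

### 2.1 Description Logics

$\mathcal{EL}_\bot$ concepts are built from concept names, $\top$ and $\bot$ using $C\sqcap D$ and $\exists r.C$. The logic $\mathcal{ALC}$ also has negation. An *ontology* is a finite set of inclusions $C\sqsubseteq D$, and *subsumption* asks whether a given inclusion holds in all models of a given ontology. This problem is in P for $\mathcal{EL}_\bot$ and ExpTime-complete for $\mathcal{ALC}$. We refer to [3] for the semantics.

### 2.2 Concrete Domains

A *concrete domain* $\mathcal D$ is a nonempty set $\Delta$ with a family of relations, called *predicates*. These always include the false predicate $\bot$ and the full unary predicate $\top$. A *constraint* is a predicate applied to variables.

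Consider implications $\gamma\to\beta_1\vee\dots\vee\beta_m$, where $\gamma$ is a conjunction of constraints, the $\beta_l$ are constraints, and $m\ge1$. The CD is *convex* if, whenever such an implication is valid, so is $\gamma\to\beta_l$ for some $l$. It is *p-admissible* if, in addition, validity can be decided in polynomial time.

In $\mathcal{EL}_\bot[\mathcal D]$, each constraint $\alpha$ gives a concept $[\alpha]$. Variables denote partial functions from objects to $\Delta$. An object belongs to $[\alpha]$ if its values for the variables of $\alpha$ are defined and satisfy $\alpha$. For p-admissible $\mathcal D$, subsumption in $\mathcal{EL}_\bot[\mathcal D]$ is in P [2, 4]. We need two further known facts, whose short proofs we include.

**Lemma 1** (cf. [2]). *If $\mathcal D$ is not convex, then subsumption in $\mathcal{EL}_\bot[\mathcal D]$ is ExpTime-hard, already for a finite set of predicates.*

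**Lemma 2** (cf. [4]). *Let $\mathcal D$ be convex, let $E\subseteq\Delta$ be finite, and let $n\ge1$. For every finite set of predicates there is a map $f\colon E^n\to\Delta$ such that, for each of these predicates $R$ and all $w_1,\dots,w_k\in E^n$,*

$$(f(w_1),\dots,f(w_k))\in R\iff (w_1(p),\dots,w_k(p))\in R\ \text{ for all }p\in[n].$$

Here $[n]=\{1,\dots,n\}$. Since $\mathrm P\neq\mathrm{ExpTime}$, Lemma 1 makes convexity necessary for tractability without any complexity assumption.

A relation is *semilinear* if it is a Boolean combination of linear inequalities with rational coefficients. It is *semialgebraic* if it is a Boolean combination of polynomial inequalities. A relation on $\mathbb R$ is *o-minimal* if it is definable in an expansion of the real field in which every definable subset of $\mathbb R$ is a finite union of points and intervals [17]. All semialgebraic relations on $\mathbb R$ are o-minimal, and so are those that also use $\exp$ and $\log$.

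## 3 Convexity Forces Additivity

We call $R\subseteq\Delta^k$ *additive* if there are functions $\psi_1,\dots,\psi_k\colon\Delta\to\mathbb R$ such that

$$R=\{x\in\Delta^k\mid \psi_1(x_1)+\dots+\psi_k(x_k)=0\}.$$

No regularity is required of the $\psi_i$. For $\Delta\subseteq\mathbb R^d$, a finite system of such equations is again additive, because $\mathbb R^m$ and $\mathbb R$ are isomorphic as groups.

**Example 1.** Linear equations and all unary predicates are additive. So are $x^2+y^2=z^2$ and, on the positive reals, $\mathsf{bmi}\cdot\mathsf{height}^2=\mathsf{weight}$.

If an additive relation contains $(x,b)$, $(x',b)$ and $(x,b')$, then it contains $(x',b')$. Hence $x<y$, $|x-y|\le1$ and $\mathsf{weight}>30\cdot\mathsf{height}^2$ are not additive.

The relation $z=xy+w$ on the positive reals is not additive either. Otherwise, $\psi_1(x)+\psi_2(y)=-\psi_3(w)-\psi_4(xy+w)$ would be a function $F(xy)$. The left-hand side gives $F(1)+F(4)=2F(2)$. The right-hand side gives $F(2)-F(1)=\psi_4(3)-\psi_4(4)=F(3)-F(2)$. Thus $F(3)=F(4)$, and the equation would also hold for $(x,y,w,z)=(1,4,1,4)$. ∎

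**Theorem 1.** *Let $R$ be a predicate of arity $k\geq 1$ of a convex CD over $\Delta$. Then $R$ is additive in each of the following cases.*

- *(a) $\Delta\subseteq\mathbb R$, and $R$ is o-minimal as a subset of $\mathbb R^k$.*
- *(b) $\Delta\subseteq\mathbb R^d$, and $R$ is a Boolean combination of conditions $g_1(x_1)+\dots+g_k(x_k)>0$ with arbitrary functions $g_i\colon\Delta\to\mathbb R$.*

*Hence, if $\mathcal D$ has a non-additive predicate of either kind, subsumption in $\mathcal{EL}_\bot[\mathcal D]$ is ExpTime-hard.*

Case (b) covers the semilinear predicates over $\mathbb Q^d$. It also covers the Presburger predicates over $\mathbb Z^d$, since a congruence is a Boolean combination of unary conditions.

Case (b) follows from an averaging argument. Case (a) is the main result, and its proof has three steps.

1. By Lemma 2, all powers of finite parts of $R$ can be encoded in $R$. The Hales–Jewett theorem lets us place the encoded tuples of $R$ in a single piece of any finite partition.
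2. On a suitable piece, compositions of the functions implicitly defined by $R$ can be evaluated on the encodings. O-minimality then imposes differential identities, which make almost all of $R$ piecewise affine after rescaling the coordinates.
3. An affine piece that receives all encodings extends within $R$ until it meets a coordinate hyperplane. Any violation of additivity could be encoded in the resulting box, where no violation exists.

Additivity is not sufficient for convexity. The predicates $x>0$, $x=0$ and $x+y=0$ are additive, but they are not jointly convex [1]. We next determine which predicates can be used together when constants and offsets are available.

## 4 Domains with Constants and Offsets

Let $K$ be $\mathbb Q$, the field $\mathbb A$ of real algebraic numbers, or $\mathbb R$. A CD over $K$ is an *offset domain* if

- it contains $x=c$ and $x+c=y$ for all $c\in K$, and
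- its predicates are semilinear if $K=\mathbb Q$, and semialgebraic with coefficients in $K$ otherwise.

Both $\mathcal D_{\mathbb Q,\mathit{diff}}$ and $\mathcal D_{\mathbb Q,\mathit{lin}}$ are offset domains.

### 4.1 The Maximal Convex Domains

Let $\mathcal D_{K,\mathit{lin}}$ consist of all linear equations over $K$. For ${\bowtie}\in\{>,\ge,<,\le\}$, let $\mathcal D_{K,\bowtie}$ consist of

$$x=c,\qquad x\bowtie c,\qquad y=ax+b\qquad(a,b,c\in K,\ a>0).$$

We call $\mathcal D$ a *fragment* of $\mathcal D'$ if each predicate of $\mathcal D$ is defined by a finite conjunction of $\mathcal D'$-constraints.

**Theorem 2.** *An offset domain over $K$ is convex iff it is a fragment of one of*

$$\mathcal D_{K,\mathit{lin}},\quad\mathcal D_{K,>},\quad\mathcal D_{K,\ge},\quad\mathcal D_{K,<},\quad\mathcal D_{K,\le}.$$

Only the first of these expresses $x+y=0$, and only $\mathcal D_{K,\bowtie}$ expresses $x\bowtie0$. Thus all five are maximal.

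### 4.2 The Complexity of Reasoning

**Theorem 3.** *The five domains over $\mathbb Q$ are p-admissible. Moreover, the following holds for every offset domain $\mathcal D$ over $K$.*

- *(a) Let $K=\mathbb Q$, and let $\mathcal D$ have finitely many predicates besides the constants and offsets. Subsumption in $\mathcal{EL}_\bot[\mathcal D]$ is in P if $\mathcal D$ is a fragment of one of the five domains, and ExpTime-complete otherwise.*
- *(b) Let $K=\mathbb A$. If $\mathcal D$ is a fragment of one of the five domains, subsumption is in P for every finite set of its predicates. Otherwise it is ExpTime-complete for some finite set of its predicates.*

Neither condition in the definition of an offset domain can simply be dropped.

**Example 2.** Take the real constants and offsets together with $e^x+e^y=e^z$. The exponential map turns these predicates into linear equations on the positive reals. A nonempty open part of an affine space is not covered by finitely many proper affine subspaces, so this CD is convex. Hence Theorem 2, unlike Theorem 1, does not extend to all o-minimal predicates. ∎

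**Example 3.** Let $U=(-0.1,\,0.1)\cup(0.9,\,1.1)$. Consider the CD over $\mathbb Q$ whose only nontrivial predicate is "$x+y+z=1$ and $x,y,z\in U$".

This CD is convex. Given a satisfiable conjunction, set the unconstrained variables to $5$, and choose the others generically in their solution set, which is open in an affine space. This falsifies any finite list of constraints that are not implied.

Rounding to the nearest integer shows that satisfiability expresses positive 1-in-3-SAT, so subsumption is coNP-hard. It is also in $\mathrm P^{\mathrm{NP}}$, by running the completion algorithm of [2] with an oracle. Without constants and offsets, the dichotomy therefore fails unless $\mathrm P=\mathrm{NP}$ or $\mathrm P^{\mathrm{NP}}=\mathrm{ExpTime}$. ∎

## 5 Conclusion

A tractable logic $\mathcal{EL}_\bot[\mathcal D]$ can contain a semilinear, Presburger or real o-minimal predicate only if that predicate is additive. Among offset domains over $\mathbb Q$, the two CDs implemented in [1] already exhaust the convex ones, up to unit conversions and the choice of the bound. To obtain more within this class, one has to restrict how predicates are used in axioms, as in [14], or give up tractability.

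We have not classified the convex CDs that lack constants or offsets, where Example 3 shows that other complexities occur. Theorem 1 also leaves open general polynomial predicates on tuples of reals, and general polynomial predicates interpreted over $\mathbb Q$ or $\mathbb Z$.

## A Omitted Proofs in Section 2

**Proof of Lemma 1.** Take a counterexample $\gamma\to\beta_1\vee\dots\vee\beta_m$ to convexity with $m$ minimal. Then $m\ge2$, and for each $l$ some assignment satisfies $\gamma$ and $\beta_l$ but no other disjunct.

By introducing names for subconcepts and their complements, $\mathcal{ALC}$ subsumption reduces to subsumption for $\mathcal{EL}_\bot$ ontologies with additional axioms $\top\sqsubseteq A\sqcup\bar A$. For each such axiom, take a fresh copy of the variables of the implication, and replace the axiom by

- $\top\sqsubseteq[\top(x)]$ for each of these variables, and $\top\sqsubseteq[\alpha]$ for each conjunct $\alpha$ of $\gamma$;
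- $[\beta_1]\sqsubseteq A$, and $[\beta_l]\sqsubseteq\bar A$ for $l\ge2$.

The new axioms imply the old one. Conversely, any model of the old axiom extends to the new ones: use the assignment for $\beta_1$ on the elements of $A$, and the one for $\beta_2$ elsewhere. ∎

**Proof of Lemma 2.** Regard the elements of $E^n$ as variables. Each position $p$ gives an assignment $w\mapsto w(p)$. Let $\gamma$ be the conjunction of those constraints over the given predicates that hold under all $n$ assignments. Then $\gamma$ is satisfiable and implies none of the finitely many remaining constraints. By convexity, some assignment $f$ satisfies $\gamma$ and falsifies all of them. ∎

## B Omitted Proofs in Section 3

### B.1 Linear Closure and Encodings

The empty relation is additive, so let $R\ne\emptyset$. We write $\pi_i$ and $\pi_B$ for coordinate projections. Let $W$ be the $\mathbb Q$-vector space with basis $\{e_{i,a}\mid i\in[k],\ a\in\Delta\}$, and put $e(x)=\sum_ie_{i,x_i}$. Let $\widehat R$ be the set of all $t\in\Delta^k$ that have a representation

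$$e(t)=\sum_{r\in F}\lambda_r\,e(r)\qquad(F\subseteq R\text{ finite},\ \lambda_r\in\mathbb Q).\tag{1}$$

It suffices to prove $\widehat R=R$. Indeed, $W/\operatorname{span}e(R)$ has at most continuum dimension, so it embeds $\mathbb Q$-linearly into $\mathbb R$. We can then let $\psi_i(a)$ be the image of $e_{i,a}$.

In (1), we have $\sum_r\lambda_r=1$, and each $t_i$ equals $r_i$ for some $r\in F$. The identity persists when a coordinatewise map $h=(h_1,\dots,h_k)$ is applied to all its tuples. If the $h_i$ are real-valued, then $h(t)=\sum_r\lambda_rh(r)$. Therefore:

> **(∗)** Every product of subsets of $\mathbb R$, and every affine subspace of $\mathbb R^k$, that contains $h(F)$ also contains $h(t)$.

The *frame* generated by a finite nonempty set $F\subseteq R$ is $A=\prod_iA_i$, where $A_i=\pi_i(F)$. A word $w\in A^n$ has $n$ *letters*, which are $k$-tuples, and $k$ *rows* $w_i\in A_i^n$. An *$n$-encoding* of $A$ consists of maps $f_i\colon A_i^n\to\Delta$ such that, for all $w\in A^n$,

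$$f(w):=(f_1(w_1),\dots,f_k(w_k))\in R\iff\text{all letters of $w$ are in }R.$$

It is *injective* if every $f_i$ is. By Lemma 2, all frames have $n$-encodings for all $n$. This is the only consequence of convexity that we use for Theorem 1.

A *template* is a word over $R\cap A$ and $n$ wildcards, each of which occurs at least once. Substituting letters for the wildcards acts injectively on each row separately. Thus, composing this substitution with an encoding gives an $n$-encoding, and preserves injectivity.

### B.2 Proof of Theorem 1(b)

We use the Graham–Rothschild theorem [10] in the following form. Given $a\le m$ and a number of colours, there is an $N$ such that, for every colouring of the partitions of $[N]$ into $a$ blocks, some partition into $m$ blocks has all its coarsenings into $a$ blocks in one colour.

Suppose that $t\in\widehat R\setminus R$. Clear the denominators in (1) and move the negative terms to the left. This gives a word $v$ over $F=\{r^1,\dots,r^a\}$ and a word $v'$ over $F\cup\{t\}$ that contains $t$. They have the same length $n$, and each row of $v'$ is a permutation of the corresponding row of $v$.

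Take an $N$-encoding of the frame generated by $F$, with $N$ large. Order the blocks of any partition of $[N]$ by their least elements. A partition into $a$ or $a+1$ blocks then determines a word, with $r^j$ on the $j$th block and $t$ on block $a+1$, if there is one. Colour the partition by the truth values that the conditions defining $R$ take at the encoding of this word.

Applying the Graham–Rothschild theorem twice gives a partition into $a+n$ blocks that is homogeneous for both colourings. Using its blocks as wildcards, we obtain an $(a+n)$-encoding $f$ with the following property. For $w\in(F\cup\{t\})^n$, the truth values at $f(r^1\cdots r^aw)$ depend only on whether $t$ occurs in $w$.

Let $\sigma$ be a uniformly random permutation of the $n$ positions. For each $i$, the $i$th rows of $\sigma v$ and $\sigma v'$ have the same distribution. So every sum $\sum_ig_i(x_i)$ has the same expectation at $f(r^1\cdots r^a\,\sigma v)$ and at $f(r^1\cdots r^a\,\sigma v')$. In each of the two cases, the sum is either always positive or never positive. Hence all conditions have the same truth value in both cases. But the first tuple is in $R$ and the second is not, a contradiction. ∎

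### B.3 Tools from O-Minimality

The rest of Appendix B proves Theorem 1(a). Fix an o-minimal expansion of the real field that defines $R$. By Speissegger's theorem [16], it has an o-minimal expansion in which every antiderivative of a continuous definable function on an interval is definable. In particular, $\exp$ is definable there. *Definable* refers to this expansion, with parameters.

We use $C^2$ cell decomposition, uniform finiteness, definable choice and basic dimension theory from [17]. *Almost all* means all outside a definable set of smaller dimension. An *$M$-grid* is a product of sets of size $M$. We record three consequences.

**(O1)** *There is no definable $S\subseteq\mathbb R\times\mathbb R^m$ that admits, for every $n$, points $x_p$ $(p\in[n])$ and $y_T$ $(T\subseteq[n])$ with $(x_p,y_T)\in S\iff p\notin T$.*

The $x_p$ would be distinct. If $T$ selects every second one in increasing order, the fibre of $S$ at $y_T$ has at least $\lfloor n/2\rfloor$ components. This contradicts uniform finiteness.

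**(O2)** *A definable subset of $\mathbb R^m$ that contains $M$-grids for all $M$ has nonempty interior.*

Use induction on $m$. The finite fibres over $\mathbb R^{m-1}$ have bounded size, so the points with infinite fibre contain arbitrarily large grids. They form a set of dimension $m-1$, so the given set has dimension $m$.

**(O3)** *Let $\alpha,\beta$ be continuous definable real functions on an open set $U$. Suppose that $\alpha$ is an open map and that $\beta$ is locally constant on each level set of $\alpha$. Then $U$ has a cell decomposition such that, on each open cell, $\beta=H\circ\alpha$. Here $H$ is a continuous definable function on an open interval, and is constant or strictly monotone.*

Each level set has finitely many components, so the image of $(\alpha,\beta)$ has finite vertical fibres. It is thus a finite union of points and graphs of such functions $H$. Take preimages, and note that the preimage of a point has empty interior.

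We apply (O1) through *corner words*. Given four tuples $r^{00},r^{10},r^{01},r^{11}$, a position $p\in[n]$ and a set $T\subseteq[n]$, let $w^{p,T}$ have the letter $r^{ab}$ at position $q$, where $a=1$ iff $q=p$, and $b=1$ iff $q\in T$. The index $11$ is used iff $p\in T$, and then exactly once. If a coordinate of $r^{ab}$ depends only on $a$, the corresponding row depends only on $p$. If it depends only on $b$, the row depends only on $T$.

### B.4 Absorbing Sets

**Lemma 3.** *It suffices to prove $\widehat R=R$ for definable relations all of whose frames have injective $n$-encodings for all $n$.*

*Proof.* Fix $i$, and write tuples as $(x,b)$, where $x$ is the $i$th coordinate. The sections $R_b=\{x\mid(x,b)\in R\}$ are pairwise equal or disjoint. Otherwise there are tuples $r^{00}=(x,b)$, $r^{10}=(x',b)$ and $r^{01}=(x,b')$ in $R$ with $r^{11}=(x',b')\notin R$. An encoding then gives $f(w^{p,T})\in R\iff p\notin T$, contrary to (O1).

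Let $c_i$ be a definable map that sends each element of $\pi_i(R)$ to a fixed representative of its section. Replacing one coordinate by its representative does not affect membership in $R$. So, with $R'=c(R)=R\cap\prod_ic_i(\pi_i(R))$, we have $x\in R\iff c(x)\in R'$ for all $x\in\prod_i\pi_i(R)$. Since $c$ maps $\widehat R$ into $\widehat{R'}$, it is enough to treat $R'$.

A frame $A$ of $R'$ is also a frame of $R$. Let $f$ be an $n$-encoding of it for $R$. Every row extends to a word over $R\cap A$, so $f_i$ takes values in $\pi_i(R)$. Hence $c\circ f$ is an encoding for $R'$.

To see that it is injective, take distinct rows $v,v'\in A_i^n$ and extend $v$ to a word over $R\cap A$. Replacing $v$ by $v'$ creates a letter outside $R'$, since distinct representatives lie in distinct sections. Therefore $c_if_i(v)\ne c_if_i(v')$. ∎

From now on, $R$ has injective encodings, and $s=\dim R$. If $s=0$, injectivity forces $R$ to be a single tuple, and we are done. So let $s\ge1$.

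Call $B\subseteq[k]$ *free* for a definable set $X$ if $\pi_B(X)$ has nonempty interior. Call $C\subseteq R$ *absorbing* if every frame $A$ has, for every $n$, an injective $n$-encoding *into $C$*, that is, one with $f((R\cap A)^n)\subseteq C$. The set $R$ itself is absorbing.

**Lemma 4.** *In every finite partition of an absorbing set, some piece is absorbing. A definable absorbing set has the same free sets as $R$, and hence has dimension $s$.*

*Proof.* Fix $A$ and $n$. Take an injective $N$-encoding into the given set, and colour the words in $(R\cap A)^N$ by the piece that contains their encoding. For large $N$, the multidimensional Hales–Jewett theorem [11] gives a template with $n$ wildcards all of whose instances over $R\cap A$ have one colour. This yields an injective $n$-encoding into one piece.

A piece that works for $(A,n)$ also works for all smaller frames and lengths. Since there are finitely many pieces, one of them works for all $(A,n)$.

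If $B$ is free for $R$, choose tuples of $R$ whose $B$-projections form an $M$-grid. An injective $1$-encoding into $C$ maps them to tuples of $C$ with the same property. Now apply (O2). ∎

### B.5 Rescaling the Coordinates

Let $|B|=s$, and let $g=(g_j)_{j\notin B}$ be a $C^2$ map on an open subset of $\mathbb R^B$ whose graph is contained in $R$. Assume that each $\partial_ig_j$ is either identically zero or nowhere zero. A *link* at $i\in B$ is a pair $(j,l)$ with $j\notin B$, $l\in B\setminus\{i\}$, $\partial_ig_j\ne0$ and $\partial_lg_j\ne0$.

**Lemma 5.** *Suppose that the domain of $g$ is an open box. Fix $i\in B$, and write its points as $(x,b)$, where $x$ is the $i$th coordinate. Then the functions*

$$x\longmapsto\frac{\partial_lg_j}{\partial_ig_j}(x,b),$$

*for all links $(j,l)$ at $i$ and all $b$, are constant multiples of each other.*

*Proof.* Let $B'$ be a free set of size $s$ for $R$. Almost all fibres of $\pi_{B'}$ on $R$ are finite, and the finite ones have bounded size. Partition $R$ into the union of the infinite fibres and, for each $m$, the set of lexicographically $m$th points of finite fibres. By Lemma 4, the first piece has no definable absorbing subset. A common refinement over all $B'$ therefore has a definable absorbing piece $C$ on which every such $\pi_{B'}$ is injective.

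If $(j,l)$ is a link at $i$, then both $B$ and $(B\setminus\{i\})\cup\{j\}$ are free. So there are definable functions $G_j$ and $H_j$, extended by zero where necessary, such that

$$z_j=G_j(z_i,z_{B\setminus\{i\}})\quad\text{and}\quad z_i=H_j(z_j,z_{B\setminus\{i\}})\qquad\text{for all }z\in C.\tag{2}$$

Let $\xi$ and $\xi^*$ be two of the functions in the statement, given by $(j,l,b)$ and $(j^*,l^*,b^*)$. Write $\mathbf e_l$ for the $l$th unit vector. For small $\beta$, define $\sigma(x,\beta)$ implicitly by

$$g_j(\sigma(x,\beta),\,b)=g_j(x,\,b+\beta\mathbf e_l).$$

Then $\sigma(x,0)=x$ and $\partial_\beta\sigma(x,0)=\xi(x)$. Define $\sigma^*$ in the same way from the starred data. We claim that, whenever all terms are defined,

$$\sigma(x,\beta)=\sigma^*(x,\beta^*)\quad\Longrightarrow\quad\sigma(x',\beta)=\sigma^*(x',\beta^*).\tag{3}$$

Suppose that (3) fails. Consider the four choices of $y\in\{x,x'\}$ and $(\eta,\eta^*)\in\{(0,0),(\beta,\beta^*)\}$. Index them by $00,10,01,11$, with the first digit for $y$. The equation $\sigma(y,\eta)=\sigma^*(y,\eta^*)$ fails exactly for the choice $11$. Each choice gives four tuples of $R$, namely the points of the graph of $g$ over

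$$(y,\,b+\eta\mathbf e_l),\quad(\sigma(y,\eta),\,b),\quad(y,\,b^*+\eta^*\mathbf e_{l^*}),\quad(\sigma^*(y,\eta^*),\,b^*).$$

For given $p$ and $T$, form the four corresponding corner words $w,\tilde w,w^*,\tilde w^*$. All their letters are in $R$, and their rows satisfy the following.

- $w_i=w^*_i$, and this row depends only on $p$.
- All rows indexed by $B\setminus\{i\}$ depend only on $T$.
- $w_j=\tilde w_j$ and $w^*_{j^*}=\tilde w^*_{j^*}$.
- $\tilde w_i=\tilde w^*_i$ iff $p\notin T$.

Apply an injective $n$-encoding $f$ into $C$ of the frame generated by these sixteen tuples. Put $x_p=f_i(w_i)$. Let $y_T,\tilde y_T,y^*_T,\tilde y^*_T$ be the $(B\setminus\{i\})$-parts of the four encoded words. By (2),

$$f_i(\tilde w_i)=H_j\big(G_j(x_p,y_T),\tilde y_T\big),\qquad f_i(\tilde w^*_i)=H_{j^*}\big(G_{j^*}(x_p,y^*_T),\tilde y^*_T\big).$$

Equality of the two right-hand sides is a definable relation that does not depend on $n$, and it holds iff $p\notin T$. This contradicts (O1) and proves (3).

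Now fix $x$ and $x'$. Since $\xi^*(x)\ne0$, the left-hand equation of (3) determines $\beta^*$ as a function of small $\beta$, with derivative $\xi(x)/\xi^*(x)$ at $0$. Differentiating the right-hand equation shows that this derivative also equals $\xi(x')/\xi^*(x')$. ∎

Call a definable set $C\subseteq R$ *flat* if there are definable homeomorphisms $\varphi_i\colon I_i\to J_i$ between open intervals such that $C\subseteq\prod_iI_i$ and $\varphi(C)$ is open in an $s$-dimensional affine subspace.

**Lemma 6.** *There is a flat absorbing set.*

*Proof.* By Lemma 4, it suffices to partition almost all of $R$ into finitely many flat sets. We may therefore subdivide repeatedly and discard cells of dimension less than $s$. By cell decomposition, we only need to consider the graph of a definable map $g$ as above over an open cell $U\subseteq\mathbb R^B$.

*The coordinates in $B$.* If there is no link at $i$, let $\varphi_i$ be the identity. Otherwise, choose a link $(j,l)$ and put

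$$\kappa_i=\partial_i\log\left|\frac{\partial_ig_j}{\partial_lg_j}\right|.$$

By Lemma 5, $\kappa_i$ does not depend on the link, and locally it depends only on $x_i$. By (O3), after subdividing we have $\kappa_i=K_i(x_i)$ for a continuous definable function $K_i$ on an interval. Choose $\varphi_i$ with $\varphi_i'=\exp\int K_i$. It is definable and strictly increasing, and $\varphi_i''/\varphi_i'=K_i$.

*The other coordinates.* Pass to the coordinates $u_i=\varphi_i(x_i)$, and let derivatives now refer to these. If $(j,l)$ is a link at $i$, the choice of $\varphi_i$ makes $\partial_ig_j/\partial_lg_j$ independent of $u_i$. Since $(j,i)$ is a link at $l$, the ratio is also independent of $u_l$.

Consider a third index $m\in B$. If $\partial_mg_j=0$, the ratio has zero derivative in $u_m$. Otherwise it is the quotient of $\partial_ig_j/\partial_mg_j$ and $\partial_lg_j/\partial_mg_j$, and both have zero derivative in $u_m$. So the ratio is constant on the cell.

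If $g_j$ is constant, let $\varphi_j$ be the identity. Otherwise its gradient is everywhere a nonzero multiple of one fixed vector. Thus $g_j$ is locally constant on the level sets of a nonzero linear form $\ell_j(u)$. By (O3), after subdividing we have $g_j=H\circ\ell_j$ with $H$ strictly monotone, and we put $\varphi_j=H^{-1}$.

The rescaled graph is now the graph of an affine map over an open set. ∎

### B.6 From One Piece to the Whole Relation

Fix a flat absorbing set $C$, with rescaling $\varphi$ and affine subspace $L$. Let $L_0$ be the direction space of $L$, and choose $B$ such that $\pi_B\colon L\to\mathbb R^B$ is bijective. Put

$$P=L\cap\prod_iJ_i,\qquad X=\{u\in P\mid\varphi^{-1}(u)\in R\}.$$

Let $X^\circ$ be the interior of $X$ in $L$. It contains $\varphi(C)$.

**Lemma 7.** *Let $t\in\widehat R$ and $i\in B$. Write $\pi_B(t)=(x',b')$, where $x'=t_i$. If $(x,b)$, $(x',b)$ and $(x,b')$ belong to $\pi_B(R)$ for some $x$ and $b$, then $t\in R$.*

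*Proof.* Suppose that $t\notin R$. Choose $r^{00},r^{10},r^{01}\in R$ over the three points, and put $r^{11}=t$. Generate a frame from these three tuples and the set $F$ in (1). It contains $t$. Take an $n$-encoding $f$ into $C$.

If $p\notin T$, then $f(w^{p,T})\in C$.

If $p\in T$, then $f(w^{p,T})\notin R$. Replacing the single letter $t$ by any $r\in F$ gives a word whose encoding is in $C$. By (∗), $f(w^{p,T})$ lies in $\prod_mI_m$, and its image under $\varphi$ lies in $L$. Since $\pi_B$ is injective on $\varphi^{-1}(P)\supseteq C$, it follows that $\pi_Bf(w^{p,T})\notin\pi_B(C)$.

Thus $\pi_Bf(w^{p,T})\in\pi_B(C)$ iff $p\notin T$, contrary to (O1). ∎

**Lemma 8.** *Let $u\in P$, and let $\nu$ be a linear form on $L_0$ that is not a multiple of any of the $k$ coordinate forms. Suppose that, for every $v\in L_0$ with $\nu(v)>0$, we have $u+\varepsilon v\in X^\circ$ for all small $\varepsilon>0$. Then $u\in X^\circ$.*

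*Proof.* For each $m\in[k]$, the assumption on $\nu$ gives a vector $v^m\in L_0$ with $m$th coordinate zero and $\nu(v^m)>0$. Since $\nu\neq0$, there is also a vector $v^0\in L_0$ with $\nu(v^0)>0$ that has only one nonzero coordinate in $B$, say the $i$th.

Write $v^S=\sum_{m\in S}v^m$. After scaling all vectors by a small factor, $u+v^S\in X^\circ$ for every nonempty $S\subseteq\{0,\dots,k\}$. The same then holds for every $u'\in P$ near $u$.

The $m$th coordinate of $u'+v^S$ does not depend on whether $m\in S$. Therefore

$$\sum_{S\subseteq[k]}(-1)^{|S|}\,e\big(\varphi^{-1}(u'+v^S)\big)=0,$$

which shows that $\varphi^{-1}(u')\in\widehat R$. The points $u'+v^0+v^i$, $u'+v^i$ and $u'+v^0$ supply the three points required by Lemma 7. Hence $u'\in X$. ∎

Let $Y$ be the boundary of $X^\circ$ in $P$, so that $\dim Y<s$. For a coordinate $u_m$ that is not constant on $L$, call the hyperplane $u_m=c$ a *cut* if it meets $Y$ in dimension $s-1$. There are finitely many cuts. Removing them splits $P$ into finitely many *chambers*, each of which is the intersection of $L$ with an open box.

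**Lemma 9.** *A chamber that meets $X^\circ$ is contained in $X^\circ$.*

*Proof.* Chambers are connected, so it suffices to show that no chamber meets $Y$. Otherwise, choose a point $u\in Y$ in a chamber near which $Y$ is a $C^1$ manifold.

Suppose that this manifold has dimension at most $s-2$. Its complement in a small neighbourhood of $u$ is connected, avoids $Y$ and meets $X^\circ$. So this complement lies in $X^\circ$. The forms that vanish on the tangent space constitute a space of dimension at least two. Choose one, $\nu$, that is not a multiple of a coordinate form. If $\nu(v)>0$, then $v$ is not tangent, so $u+\varepsilon v\notin Y$ for small $\varepsilon>0$.

Suppose instead that the dimension is $s-1$. The chamber avoids the cuts, so a coordinate that is nonconstant on $L$ is not constant on any open part of the manifold. After moving $u$, all these coordinates have nonzero differential along $Y$ at $u$. At least one of the two sides of $Y$ near $u$ lies in $X^\circ$. Let $\nu$ vanish on the tangent space and be positive towards that side. It is not a multiple of a coordinate form.

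In both cases, Lemma 8 gives $u\in X^\circ$, which contradicts $u\in Y$. ∎

**Proof of Theorem 1(a).** Partition $C$ according to the chamber that contains $\varphi(x)$, with one further piece for the cuts. That piece has dimension less than $s$. By Lemma 4, there is a chamber $P'$ for which $C'=C\cap\varphi^{-1}(P')$ is absorbing. Since $\varphi(C')$ is a nonempty subset of $X^\circ$, Lemma 9 gives $\varphi^{-1}(P')\subseteq R$.

Let $t\in\widehat R$, with representation (1). Take a $1$-encoding $f$ into $C'$ of the frame generated by $F$. The chamber $P'$ is the intersection of an affine subspace with a box, and it contains $\varphi(f(F))$. By (∗), it contains $\varphi(f(t))$. Hence $f(t)\in R$, and so $t\in R$.

The last sentence of Theorem 1 follows from Lemma 1. ∎

## C Omitted Proofs in Section 4

### C.1 The Five Domains Are Convex

By symmetry, it suffices to consider $\mathcal D_{K,\mathit{lin}}$, $\mathcal D_{K,>}$ and $\mathcal D_{K,\ge}$. For linear equations, convexity holds because an affine space over an infinite field is not a finite union of proper affine subspaces (cf. [4]).

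Let $\gamma$ be a satisfiable conjunction over $\mathcal D_{K,\bowtie}$, with ${\bowtie}\in\{>,\ge\}$. Group the variables into the components connected by its binary equations. In each component, either all values are fixed, or all are increasing affine functions of one parameter. This parameter ranges over $K$ or over a set $\{\lambda\mid\lambda\bowtie c\}$, and different parameters are independent.

A bound that $\gamma$ does not imply fails either everywhere, or on an initial interval of positive length of one parameter. Finitely many such bounds therefore fail together on a nonempty open box of parameters. An equation that $\gamma$ does not imply defines an empty or proper affine subspace of the parameter space, and finitely many of these do not cover the box. Thus $\mathcal D_{K,\bowtie}$ is convex.

Fragments of convex CDs are convex, because a conjunction that is not implied has a conjunct that is not implied.

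### C.2 Conjunctive Sets

For the converse direction of Theorem 2, let $\mathcal D$ be a convex offset domain. We may assume that $K=\mathbb R$. Indeed, fix the shape of an implication and treat its constants and offsets as parameters. Convexity for all values of these parameters is a first-order sentence. It transfers from $(\mathbb Q,+,<)$ to $(\mathbb R,+,<)$, and from the ordered field $\mathbb A$ to $\mathbb R$. In the other direction, the affine subspaces and endpoints that we find below are definable over $K$, so they can be described with coefficients in $K$.

A subset of $\mathbb R^k$ is *conjunctive* if it is defined by a finite conjunction of constraints whose arguments are terms $x+c$ or $c$. Conjunctive sets are semialgebraic. They include all points, and are closed under translations, products, intersections and fixing coordinates.

Adding all conjunctive sets as predicates preserves convexity. To see this, name each term in an implication by a new variable, and put its defining equation into the premise. Equality is a predicate, so Lemma 2 provides injective encodings. Hence Lemma 4 and Theorem 1 apply to every nonempty conjunctive set.

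**Lemma 10.** *Let $X\neq\emptyset$ and $Y_1,\dots,Y_m$ be conjunctive. If no $Y_l$ contains $X$, then $X\setminus\bigcup_lY_l$ is nonempty and has the same dimension as $X$. In particular, a finite conjunctive set has at most one element.*

*Proof.* Choose $z^l\in X\setminus Y_l$ and a free set $B$ for $X$ of size $\dim X$. Let $z$ range over tuples of $X$ whose $B$-projections form an $M$-grid. Apply Lemma 2 to $X$, the $Y_l$ and equality. The tuples $f(z^1\cdots z^mz)$ lie in $X\setminus\bigcup_lY_l$, and their $B$-projections form an $M$-grid. Now use (O2). For the last claim, cover a finite set by its points. ∎

### C.3 Conjunctive Curves

**Lemma 11.** *A conjunctive set $X$ of dimension one is a line or a half-line.*

*Proof.* We first show that $X$ is a finite union of points and open segments, possibly unbounded. Otherwise it contains an arc, parametrized by some $x_i$, on which $x_j=g(x_i)$ for a semialgebraic $C^2$ function $g$ with $g''\ne0$ and $g'\notin\{0,1\}$. The function

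$$\mu=\frac{g''}{g'(g'-1)}=\left(\log\left|\frac{g'-1}{g'}\right|\right)'$$

is nowhere zero. It is not constant, since otherwise $(g'-1)/g'$ would be a nonconstant exponential function, which is not semialgebraic.

Choose $a,b$ with $\mu(a)\ne\mu(b)$. Put $h_a(z)=g(a+z)-g(a)$, define $h_b$ likewise, and let $F=h_b\circ h_a-h_a\circ h_b$. Then $F(0)=F'(0)=0$ and

$$F''(0)=g'(a)\big(g'(a)-1\big)\,g'(b)\big(g'(b)-1\big)\,\big(\mu(b)-\mu(a)\big)\ne0.$$

So $F$ has a strict local extremum at $0$. Consider the map

$$\Lambda\colon X^4\to\mathbb R^4,\qquad(p,q,p',q')\mapsto(p'_i-p_i,\ q_i-p_j,\ q'_i-p'_j,\ q_j-q'_j).$$

Take all four points on the arc, with $p_i=a+z$, and fix the first three components of $\Lambda$ to $b-a$, $b-g(a)$ and $a-g(b)$. The fourth component is then $g(b)-g(a)+F(z)$. It crosses a suitable level on both sides of $z=0$. By the intermediate value theorem, both crossings persist when the level and the first three components are perturbed.

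Thus an open set of values of $\Lambda$ has at least two preimages. Since $\dim X^4=4$, almost all fibres of $\Lambda$ are finite. The fibres are conjunctive, so this contradicts Lemma 10.

Next, an open segment of $X$ with direction $d$ is covered by $X+\varepsilon d$ and $X-\varepsilon d$ for all small $\varepsilon$. There are finitely many segments. By Lemma 10, there is therefore a vector $d\ne0$ such that $X+\varepsilon d\subseteq X$ for arbitrarily small $\varepsilon>0$.

For $x\in X$, the set $\{\lambda\ge0\mid x+\lambda d\in X\}$ is dense in $[0,\infty)$, and hence cofinite. It is closed under adding those $\varepsilon$, so it is all of $[0,\infty)$. Thus $X$ is a finite union of lines and half-lines with direction $d$. If it met two different lines parallel to $d$, some section $x_i=c$ with $d_i\ne0$ would be finite and have at least two points. This again contradicts Lemma 10. ∎

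By the *direction* of a half-line we mean a vector that points to its unbounded end.

**Lemma 12.** *Suppose that a conjunctive half-line exists. After possibly reflecting the whole CD by $x\mapsto-x$, every conjunctive line and half-line has a direction with nonnegative entries. Moreover, the conjunctive half-lines are either all open or all closed.*

*Proof.* Let $H$ be a conjunctive half-line with direction $d$. After reflecting, $d_i>0$ for some $i$. Let $X$ be a conjunctive line or half-line on which $x_j$ is not constant. The conjunctive set

$$\{(x,y)\in X\times H\mid x_j=y_i+c\}$$

is a copy of the part of $X$ on which $x_j$ lies above a threshold. We can choose the threshold freely, and it is included iff $H$ is closed.

If $X$ is a half-line whose direction has a negative $j$th entry, this construction yields a bounded segment, contrary to Lemma 11. If $X$ is a line, it yields a half-line, whose direction is nonnegative by the previous sentence. This proves the first claim.

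Now suppose that $H$ is closed, and that $H'$ is an open conjunctive half-line with endpoint $a$ and direction $d'$. Apply the construction to $X=H'-d'$, with threshold $a_j$. The result is a half-line on which $x$ ranges over $H'\cup\{a\}$. The conjunctive condition $x\in H'$ fails at exactly one of its points, contrary to Lemma 10. ∎

### C.4 Proof of Theorem 2

If conjunctive half-lines exist, orient the CD as in Lemma 12. Empty sets and points can be defined in all five domains. So let $X$ be conjunctive of dimension $s\ge1$. Call an $s$-dimensional affine subspace $L$ *leading* if $\dim(X\cap L)=s$. A *basis* of $L$ is a set $B$ for which $\pi_B\colon L\to\mathbb R^B$ is bijective.

*Step 1: every $s$-dimensional $C^2$ cell in $X$ lies in a leading subspace.* Such a cell is the graph of a map $g$ over a connected open set $U\subseteq\mathbb R^B$. Fix a direction $\mathbf e_i$ or $\mathbf e_i+\mathbf e_l$ in $\mathbb R^B$. The preimages in $X$ of the lines with this direction are conjunctive, and almost all of them have dimension at most one. By Lemma 11, the second derivative of $g$ in this direction vanishes on a dense subset of $U$. Hence all second partial derivatives vanish, and $g$ is affine.

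*Step 2: leading parts can be translated.* Let $L$ be leading, with basis $B$ and direction space $L_0$. For $i\in B$, let $d^i\in L_0$ be the vector with $\pi_B(d^i)=\mathbf e_i$. For almost all $x\in X\cap L$, the section of $X$ through $x$ that fixes the coordinates in $B\setminus\{i\}$ has dimension one and contains a segment with direction $d^i$. By Lemma 11, this section is a line or a half-line.

If there are no conjunctive half-lines, put $N=L_0$. Otherwise, let $N$ be the cone of nonnegative combinations of the $d^i$. In that case, Lemma 12 shows that $d^i$ has nonnegative entries and that the section is unbounded in direction $d^i$. In both cases, translating in one direction at a time gives

$$\text{for every }v\in N:\quad x+v\in X\ \text{ for almost all }x\in X\cap L.\tag{4}$$

*Step 3: there is only one leading subspace.* By Lemma 4 and Step 1, some leading subspace $L^*$ has all the free sets of $X$. So a basis $B$ of any leading $L$ is also a basis of $L^*$. Applying (4) to both subspaces shows that $\pi_B(X\cap L)$ and $\pi_B(X\cap L^*)$ share a nonempty open set. Almost all fibres of $\pi_B$ on $X$ are finite, and thus have at most one point by Lemma 10. Therefore $L$ and $L^*$ agree over an open set, and $L=L^*$.

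*Step 4: $X+N\subseteq X\subseteq L$.* By Steps 1 and 3, almost all of $X$ lies in $L$. For $v\in N$, (4) says that $X-v$ contains almost all of $X$. By Lemma 10, it contains $X$. For every $x\in X$, we now have $x+N\subseteq X$. So $x+L_0$ is leading, and $x\in L$.

If there are no conjunctive half-lines, it follows that $X=L$. Thus $\mathcal D$ is a fragment of $\mathcal D_{K,\mathit{lin}}$.

*Step 5: if half-lines exist, then $X$ is a product.* The vectors $d^i$ have disjoint supports. Otherwise, $d^i_j>0$ and $d^l_j>0$ for some $i\ne l$ and some $j\notin B$. Then $(B\setminus\{l\})\cup\{j\}$ is a basis, and its $i$th vector is $d^i-(d^i_j/d^l_j)\,d^l$. This vector has a negative $l$th entry, contrary to Step 2. So $L$ is defined by equations $x_j=c$ and $x_j=ax_i+b$, with $i\in B$ and $a>0$.

By Step 4, $\pi_B(X)$ is upward closed. Fix $i\in B$, and write the points of $\mathbb R^B$ with the $i$th coordinate first. Let $(x,b)$ and $(x',b')$ be in $\pi_B(X)$, and let $(z,c)$ be a common upper bound. Then $(z,c)$, $(x',c)$ and $(z,b)$ are in $\pi_B(X)$.

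Each coordinate on $L$ depends on at most one coordinate in $B$. Identifying points of $L$ with their projections, we therefore have

$$e(x',b)=e(x',c)+e(z,b)-e(z,c).$$

Since $X$ is additive by Theorem 1, $(x',b)\in\pi_B(X)$. It follows that $\pi_B(X)=\prod_{i\in B}\pi_i(X)$.

Each factor is $\mathbb R$ or an upward half-line, and is the projection of a one-dimensional conjunctive section of $X$. By Lemma 12, the half-lines among these factors are all open or all closed, uniformly for all conjunctive sets. Hence the oriented CD is a fragment of $\mathcal D_{K,>}$ or $\mathcal D_{K,\ge}$. Undoing the reflection gives the other two cases. ∎

### C.5 Proof of Theorem 3

By convexity, validity in the five domains reduces to implications with one disjunct. Gaussian elimination solves the equations of the premise. In $\mathcal D_{K,\bowtie}$, it then remains to check the bounds on fixed values and to compare thresholds for each parameter from Section C.1. This takes polynomial time over $\mathbb Q$, and over any fixed real number field. A finite set of predicates over $\mathbb A$ involves only one such field. This proves p-admissibility and the polynomial upper bounds.

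If $\mathcal D$ is not a fragment of one of the five domains, hardness follows from Theorem 2 and Lemma 1.

For membership in ExpTime, use type elimination for $\mathcal{ALC}$ [3], treating constraints as concept names. First discard every type for which no partial assignment satisfies exactly the constraints in the type. For each choice of defined variables, this test is an existential sentence over the reals, which can be decided in polynomial space [8]. Its truth value is the same over $\mathbb A$ and, for semilinear predicates, over $\mathbb Q$. There are exponentially many tests. Since there are no role paths, feature values can be chosen independently for the surviving types. ∎
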